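\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\one{{\bf 1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\it Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Local covariance dimension suffices for vector quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that within every ball, a distribution has most of its variance in $d$ directions. This condition alone is shown to lift the curse of dimensionality. A random projection tree reduces the squared error by a factor $\delta$ using $O(d\log(1/\delta))$ bits on average, with a leading constant that tends to the optimal one as the unexplained variance tends to zero. For bounded data, $\widetilde O(d\log(1/\delta))$ bits suffice in the worst case. Neither bound involves the ambient dimension. If the condition is imposed only on balls centered at data points, the conclusion fails for every quantizer.
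\end{abstract}

\section{Introduction}

A vector quantizer for a distribution $P$ on $\R^D$ replaces a random point $X$ by a codeword $\widehat X$, and is judged by its error $\E\|X-\widehat X\|^2$. With $k$ codewords the error typically falls like $k^{-2/D}$ \cite{GL00}, which is of little use when $D$ is large. The hope is that real data have a small intrinsic dimension $d$ that can take the place of $D$.

Dasgupta and Freund \cite{DF09} gave $d$ a statistical meaning, the {\it local covariance dimension}: within any ball, all but an $\epsilon$ fraction of the variance lies in $d$ directions. They also proposed a quantizer, the random projection (RP) tree, and the rate $k^{-1/O(d)}$. Their theorem, however, is about a single split. It says that if the data {\it in a cell} have most of their variance in $d$ directions, then a split by projection removes an $\Omega(1/d)$ fraction of that cell's error. To get a rate, one must assume this of the cells that the algorithm happens to create. But cells are not balls, and the definition says nothing about them. As far as we know, it has remained open whether the definition implies a dimension-free rate for any quantizer at all.

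There is reason for doubt. At every scale, an $\epsilon$ fraction of the variance is free to spread over all $D$ directions, and these errors might accumulate. We show that they really can, if the balls are centered at data points. There are distributions of dimension $\Omega(\epsilon D)$ on which local PCA reports dimension at most two, at every point and every scale.

Our main result is that when the definition is taken literally, with arbitrary centers, they cannot. For every $\epsilon<1$, an RP tree pruned to average depth $\log_2 k$ has error $O(k^{-2/d'})$, where $d'=O(d)$. As $\epsilon\to0$ one can make $d'/d$ tend to $1$, which recovers the optimal exponent for a $d$-dimensional cube. For small $\epsilon$, a tree with $k$ cells attains the rate $k^{-1/O(d)}$ up to a factor $(\log\log k)^2$ in the exponent.

The link between balls and codes is that a suitably noisy observation of $X$ has, as its posterior, exactly the restriction of $P$ to a ball.

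\section{Detailed overview}

\subsection{Local covariance dimension}

Let $\nu$ be a distribution whose covariance has eigenvalues $\sigma_1^2\ge\cdots\ge\sigma_D^2$, and fix $1\le d\le D$. Write
$$\var(\nu)=\sum_i\sigma_i^2,\qquad \res(\nu)=\sum_{i>d}\sigma_i^2 .$$
The residual $\res(\nu)$ is the mean squared distance to the best-fitting affine $d$-plane. Throughout, $X\sim P$, the variance $V=\var(P)$ is finite and positive, balls are closed, and $P_B$ is $P$ conditioned on $B$.

\begin{defn}[\cite{DF09}]
$P$ has local covariance dimension $(d,\epsilon,r)$ if $\res(P_B)\le\epsilon\var(P_B)$ for every ball $B\subset\R^D$ of radius $r$ with $P(B)>0$.
\end{defn}

No manifold, density or doubling condition is assumed.

\subsection{The tree}

We use a variant of the RP tree with the same two kinds of split. It has a parameter $0<\gamma\le1/100$, and we put $\theta=e^{-1/\gamma^3}$. A cell $C$ of variance zero is a leaf. Any other cell is split by the following rule.

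\begin{quote}
{\sc ChooseRule}$(C)$\\
Let $\sigma^2=\var(P_C)$.\\
{\bf if} some ball $B$ of radius $\theta\sigma$ has $P_C(B)\ge\gamma^2$\\
\hspace*{2em}$Rule(x):=[x\in B]$\hfill(split by distance)\\
{\bf else}\\
\hspace*{2em}draw $g\sim{\cal N}(0,I_D)$ and $\alpha$ uniform on $[\frac12-\gamma,\frac12+\gamma]$\\
\hspace*{2em}$Rule(x):=[\,g\cdot x\le\mbox{the $\alpha$-quantile of $g\cdot X$ under $P_C$}\,]$\hfill(split by projection)
\end{quote}

On a finite data set it is enough to test balls of radius $2\theta\sigma$ around the data points; only constants change. The codeword of a cell is its mean. A {\it pruning} \cite{CLG89} stops almost every path at some finite depth. Its {\it average depth}, over $X$ and the randomness of the tree, counts both the bits sent and the tests made by the encoder.

\subsection{Main results}

In Section~\ref{sec:scales} we define a function $\kappa:(0,1)\to[1,\infty)$ with
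$$\kappa(\epsilon)=1+O\!\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)\qquad\mbox{as }\epsilon\to0 .$$

\begin{thm}\label{thm:main}
There is an absolute constant $\epsilon_0>0$ with the following property. Suppose $P$ has local covariance dimension $(d,\epsilon,r)$ for all $r>0$.
\begin{enumerate}
\item[(a)] For any $0<\epsilon<1$ and $0<\delta\le V$, the RP tree has a pruning with error at most $\delta$ and average depth at most
$$\Big(1+O\big(\gamma\log\tfrac1\gamma\big)\Big)\cdot\frac{\kappa(\epsilon)\,d}{2}\,\log_2\frac{C_{\epsilon,\gamma}V}{\delta}.$$
\item[(b)] If $\epsilon\le\epsilon_0$ and the support has diameter $\Delta<\infty$, then at depth $\log_2k\ge2$ the expected error is at most
$$C_\gamma\,\Delta^2\,k^{-c_\gamma/(d(\log\log k)^2)} .$$
\end{enumerate}
\end{thm}

Constants are positive and depend only on their subscripts. We have not optimized them, and their dependence on $\gamma$ is very poor. The coefficient $d/2$ in (a) cannot be lowered, even for the uniform distribution on a $d$-cube. We do not know whether the $\log\log k$ factors in (b) are needed.

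The theorem has a geometric half, which does not mention trees. Let
$$R(\delta)=\inf\{I(X;\widehat X):\E\|X-\widehat X\|^2\le\delta\}$$
be Shannon's rate-distortion function, in bits.

\begin{thm}\label{thm:rd}
Let $0<\epsilon<1$ and $\zeta\ge0$. Suppose $\res(P_B)\le\epsilon\var(P_B)+\zeta$ for every ball of positive mass. Then for all $\delta>0$ with $C_\epsilon\zeta\le\delta\le V$,
$$R(\delta)\le\frac{\kappa(\epsilon)\,d}2\log_2\frac{C_\epsilon V}{\delta}.$$
\end{thm}

The term $\zeta$ allows for noise: if the definition holds only for $r\ge r_0$, take $\zeta=r_0^2$. Curvature causes the opposite problem, a failure at large radii, and this costs only an additive constant.

\begin{thm}\label{thm:small}
Let $0<\epsilon<1$, and suppose $P$ has local covariance dimension $(d,\epsilon,r)$ for all sufficiently small $r$. Then $R(\delta)\le\frac12\kappa(\epsilon)d\log_2(1/\delta)+O(1)$ as $\delta\to0$, where the $O(1)$ depends on $P$ and $\epsilon$. Moreover, $P$ is concentrated on a set of Hausdorff dimension at most $\kappa(\epsilon)d$.
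\end{thm}

A bound on $R(\delta)$ leaves room for a rare part of $P$ that needs enormously many codewords. A separate argument rules this out.

\begin{thm}\label{thm:cover}
Assume the hypotheses of Theorem~\ref{thm:main}(b). Let $0<\rho\le1/2$ and $b=d\log_2(2/\rho)$. Then $\exp(O(b\log^2b))$ balls of radius $\rho\Delta$ cover all but a $\rho^2$ fraction of $P$.
\end{thm}

The algorithmic half needs no assumption on dimension.

\begin{thm}\label{thm:tree}
Let $P$ be any distribution of finite variance.
\begin{enumerate}
\item[(a)] For every $\delta>0$, the RP tree has a pruning with error at most $C_\gamma\delta$ and average depth at most
$(1+O(\gamma\log\frac1\gamma))R(\delta)+\gamma\log_2(1+V/\delta)$.
\item[(b)] Let $0<\delta\le1/2$. Suppose the support has diameter $\Delta$, and $K$ balls of radius $\gamma^2\theta\sqrt\delta\,\Delta$ cover all but a $\delta$ fraction of $P$. Then at any depth $n\ge C_\gamma\log(K/\delta)$ the expected error is at most $3\delta\Delta^2$.
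\end{enumerate}
\end{thm}

Theorem~\ref{thm:main}(a) follows from Theorems~\ref{thm:rd} and~\ref{thm:tree}(a), applied at distortion $\delta/C_\gamma$. For part (b), use Theorem~\ref{thm:cover} with $\rho=\gamma^2\theta\sqrt\delta$. By Theorem~\ref{thm:tree}(b), depth $O_\gamma(b\log^2b)$ gives error $3\delta\Delta^2$, where $b=O_\gamma(d\log(1/\delta))$. Solving for $\delta$ gives the stated bound.

\subsection{Balls centered at data points are not enough}

In practice, local PCA is run on neighborhoods of the data points. Appendix II shows that this test can be badly misled.

\begin{thm}\label{thm:counter}
There is a constant $c>0$ such that for all $0<\epsilon<1$ and $D\ge2$, some compactly supported $P$ on $\R^D$ has both of the following properties.
\begin{enumerate}
\item[(a)] In every ball of positive radius centered on the support, two directions carry at least $1-\epsilon$ of the variance.
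\item[(b)] $R(\delta)\ge c\,\epsilon D\log_2(1/\delta)$ for all small $\delta$.
\end{enumerate}
\end{thm}

\subsection{Related work}

\subsubsection*{Partition trees}

The cell-by-cell analysis of \cite{DF09} was extended to PCA and 2-means splits by Verma, Kpotufe and Dasgupta \cite{VKD09}. Guarantees over many levels are known for doubling dimension \cite{DF08,DK10}, a property that passes to subsets, and for distributions on manifolds \cite{CDR19}. The random quantile in our tree, and the argument of Lemma~\ref{lem:split}, come from Dasgupta and Sinha \cite{DS15}. Theorem~\ref{thm:tree}(b) is a relative of the result of Jalal et al.\ \cite{JKDP21} that approximate covering numbers govern recovery from Gaussian measurements.

\subsubsection*{Local PCA and flatness}

Estimating dimension from local covariances goes back to Fukunaga and Olsen \cite{FO71}. Analyses such as \cite{LMR17} start from low-dimensional structure and show that the eigenvalues reveal it. We go in the opposite direction. In geometric measure theory, Mattila and Vuorinen \cite{MV90} bound the dimension of a set when {\it all} its points in each ball are near a plane. Edelen, Naber and Valtorta \cite{ENV19} allow mean-square errors, in Hilbert space, but require them to be summable over scales. Here the errors are neither uniform nor summable.

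\subsubsection*{Information theory}

Rate-distortion functions and estimation in Gaussian noise have both been used to measure dimension \cite{KD94,WV11}. Following the posterior covariance as the noise decreases is Eldan's stochastic localization \cite{E13}; see \cite{EM22} for the information-theoretic form. We also borrow the auxiliary variable of slice sampling \cite{N03} and the fixed-share update of Herbster and Warmuth \cite{HW98}.

\section{Covariance dimension bounds the rate-distortion function}

\subsection{Proof outline}

Information is measured in nats in this section and the next. An {\it observation of precision $t$} is $Y=X+Z/\sqrt t$, where $Z\sim{\cal N}(0,I_D)$ is independent of $X$. Let $I(t)=I(X;Y)$ and $\mmse(t)=\E\|X-\E[X|Y]\|^2$. Two observations with independent noise are equivalent to their precision-weighted average, whose precision is the sum. The function $\mmse$ is nonincreasing and at most $V$, and by \cite{GSV05},
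\begin{equation}\label{eq:immse}
I(t)=\frac12\int_0^t\mmse(s)\,ds .
\end{equation}
The other information inequalities we use are in \cite{CT06}. Put
$$L=\epsilon^{-1/2},\qquad\lambda=1-1/L,\qquad a(t)=I(t)-I(t/L).$$
We must show that the gain $a(t)$ at each scale is $O(d)$. There are three steps.
\begin{enumerate}
\item[I.] Revealing one extra number $S$ along with $Y$ turns the posterior into a ball.
\item[II.] The information in $S$ is only logarithmic in $a(t)$, however large $D$ is.
\item[III.] Inside the ball, the hypothesis limits the gain at the next scale.
\end{enumerate}

\subsection{An observation whose posterior is a ball}

Let $W=\frac t2\|X-Y\|^2$ and $S=W+\Xi$, where $\Xi$ is an independent exponential variable of mean $1$.

\begin{lemma}\label{lem:ball}
Given $(Y,S)$, the law of $X$ is $P_B$, where $B$ is the ball with center $Y$ and radius $\sqrt{2S/t}$.
\end{lemma}
\begin{proof}
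Given $X=x$, the pair $(Y,S)$ has density $(t/2\pi)^{D/2}e^{-s}\,\one(\frac t2\|x-y\|^2\le s)$. This depends on $x$ only through the indicator.
\end{proof}

\subsection{The information carried by the radius}

Since $W$ has standard deviation $\sqrt{D/2}$, the obvious bound on the information in $S$ is $O(\log D)$. The next lemma removes $D$.

\begin{lemma}\label{lem:radius}
$I(X;S\mid Y)\le\ln\big(6(1+a(t))/\lambda\big)$.
\end{lemma}
\begin{proof}
Write $Y=\lambda Y_1+(1-\lambda)Y_2$, where $Y_1,Y_2$ are observations of precisions $\lambda t$ and $t/L$ with independent noise. Then $G=Y_1-Y$ is a centered Gaussian independent of $(X,Y)$. Draw $X'$ from the posterior given $Y$, using fresh randomness, and put $W'=\frac t2\|X'-Y\|^2$. Then $G$ is independent of $(X,X',Y)$, and $(X',Y_1,Y_2)$ has the same law as $(X,Y_1,Y_2)$.

Let $\imath(x)=\ln\big(p(Y_1|x)/p(Y_1|Y_2)\big)$, where $p$ denotes conditional density. We have $\E\,\imath(X)=I(X;Y_1|Y_2)=a(t)$. Since $\E e^{-\imath(X)}=1$, the negative part of $\imath(X)$ has mean at most $1/e$, so $\E|\imath(X)|\le a(t)+1$. Expanding the Gaussian densities,
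$$\imath(X')-\imath(X)=\lambda(W-W')-\lambda t\,G\cdot(X-X').$$
Averaging over $G$ and applying Jensen's inequality gives
$$\lambda\,\E|W-W'|\le\E|\imath(X')-\imath(X)|\le2(a(t)+1).$$

A real variable with mean absolute value $m$ has differential entropy $h\le1+\ln2m$. Apply this to $S-\E[W|Y]$, for which $m\le1+\E|W-W'|$. As $h(\Xi)=1$,
$$I(X;S|Y)=h(S|Y)-1\le\ln\big(2+4(a(t)+1)/\lambda\big),$$
which implies the claim.
\end{proof}

\subsection{From one scale to the next}\label{sec:scales}

For the random ball of Lemma~\ref{lem:ball}, let $\xi(t)=\E(\res(P_B)-\epsilon\var(P_B))_+$. Define
$$\phi(x)=\ln\frac{6(1+x)}{\lambda}+\frac12\ln(1+2Lx)+\frac xL .$$

\begin{lemma}\label{lem:rec}
$\displaystyle\frac{a(Lt)}d\le\phi\Big(\frac{a(t)}d\Big)+\frac{Lt\,\xi(t)}{2d}$.
\end{lemma}
\begin{proof}
Let $Y'$ be a fresh observation of precision $s=(L-1)t=L\lambda t$. By the chain rule,
$$a(Lt)=I(X;Y'|Y)\le I(X;S|Y)+I(X;Y'|Y,S).$$
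By Lemma~\ref{lem:radius} and the inequality $1+a\le(1+a/d)^d$, the first term is at most $d\ln(6(1+a(t)/d)/\lambda)$.

Given $(Y,S)$, the input $X$ has law $P_B$. Gaussian inputs maximize information for a given covariance, so the second term is at most the expectation of
$$\frac12\sum_i\ln(1+s\sigma_i^2)\ \le\ \frac d2\ln\Big(1+\frac{s\var(P_B)}d\Big)+\frac s2\res(P_B).$$
Conditioning on $S$ can only help in estimating $X$. Together with (\ref{eq:immse}), this gives
\begin{equation}\label{eq:mmse}
\E\var(P_B)\le\mmse(t)\le\frac{2a(t)}{\lambda t}.
\end{equation}
Hence $s\,\E\var(P_B)\le2La(t)$. By Jensen's inequality, the second term is at most
$$\frac d2\ln\Big(1+\frac{2La(t)}d\Big)+\epsilon La(t)+\frac{Lt\,\xi(t)}2 .$$
It remains to note that $\epsilon L=1/L$.
\end{proof}

The function $\phi$ is positive, increasing and concave on $[0,\infty)$, with limiting slope $1/L<1$. So there is a unique $A>1$ with $\phi(A)=A-1$, and
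\begin{equation}\label{eq:fixed}
\phi(x)\le\max(x,A)-1\qquad\mbox{for all }x\ge0 .
\end{equation}
We define
$$\kappa(\epsilon)=2A/\ln L .$$
The equation for $A$ shows that $A\ge\frac12\ln L$, and that $A=\frac12\ln L+O(\ln\ln L)$ as $L\to\infty$. These are the properties of $\kappa$ stated earlier.

\medskip\noindent{\it Proof of Theorem~\ref{thm:rd}.}
Let $t_j=2dAL^j/V$, and let $n$ be the least integer with $V/(\lambda L^n)\le\delta$. Then $n\ge1$ and $L^n<LV/(\lambda\delta)$. If $\delta\ge AL\zeta/\lambda$, it follows that $t_n\zeta\le2d$.

By (\ref{eq:immse}), $a(t_0)\le I(t_0)\le dA$. Since $\xi\le\zeta$, Lemma~\ref{lem:rec} and (\ref{eq:fixed}) give $a(t_j)\le dA$ for all $j\le n$. By (\ref{eq:mmse}), the posterior mean at precision $t_n$ has error at most $\delta$. Its information about $X$ is at most
$$I(t_n)\le(n+1)dA=\frac{\kappa d}2\ln L^{n+1}\le\frac{\kappa d}2\ln\frac{L^2V}{\lambda\delta}.$$
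Take $C_\epsilon=\max(AL,L^2)/\lambda$.\hfill$\Box$

\medskip
Theorem~\ref{thm:small} comes from the same recursion and is proved in Appendix I.

\section{Covariance dimension bounds the number of codewords}

\subsection{Proof outline}

We now prove Theorem~\ref{thm:cover}. Scale so that $\Delta=1$. Fix an integer $M\ge2$ and a large absolute constant $C_1$, and set
$$U=\lceil C_1dM\ln^2(dM)\rceil,\qquad N=64U,\qquad\beta=3d\ln N,\qquad w=16\beta\log_2(2N).$$
Then $w=O(d\ln^2U)$, so $U/w\ge4M$ if $C_1$ is large. Below, $o(1)$ denotes a quantity that tends to zero as $C_1\to\infty$, uniformly in $d$, $M$ and $D$.

We observe $X$ repeatedly, for $M$ {\it epochs} of $N$ steps. Step $j=0,1,\ldots$ produces an observation $Y_{j+1}$ of precision $\eta_j=2^{\lfloor j/N\rfloor}$, with independent noise. Let $p_j(\cdot|x)$ be the density of the history $Y^j=(Y_1,\ldots,Y_j)$ given $X=x$.

A {\it forecaster}, who does not see $X$, announces a density for each observation before it arrives. Let $q_j$ be the product of the first $j$ forecasts, and define the {\it regret}
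$$\ell_j(x)=\ln\frac{p_j(Y^j|x)}{q_j(Y^j)},\qquad\ell_j=\ell_j(X),\qquad\ell_0=0 .$$
Given $X$, the process $e^{-\ell_j}$ is a martingale. The proof has three parts.
\begin{enumerate}
\item[I.] For $v\ge1$, the set $B_{j,v}=\{x:\ell_j(x)\ge v\}$ is a ball or is empty, because $p_j(Y^j|x)$ is a spherical Gaussian function of $x$ when $j\ge1$. If it has positive mass, let $H_{j,v}$ be its best-fitting $d$-plane. We build a forecaster that bets on these planes.
\item[II.] The total squared distance from $X$ to the planes of level $v$ is charged to the probability that the regret passes $v$.
\item[III.] It follows that the regret has an exponential tail. Small regret yields a small cover.
\end{enumerate}
All choices below are made measurably in the history.

\subsection{The forecaster}

We first show that while the regret is moderate, $X$ can be located roughly.

\begin{lemma}\label{lem:anchor}
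For each $j\le MN$ and any density $q_j$, there is a point $c_j=c_j(Y^j)$ of the support such that
$$\P\big[\ell_j\le2U\mbox{ and }\eta_j\|X-c_j\|^2>1\big]\le2e^{-U}.$$
\end{lemma}
\begin{proof}
For $j<N$ we have $\eta_j=1$, and any point of the support will do. For $j\ge N$, the total precision so far is $s\ge N\eta_j/2$. Given the history $y$, let $m(y)$ be the total mass of the measure $p_j(y|x)\one(\ell_j(x)\le2U)P(dx)$. Draw $X'$ from this measure, normalized, or arbitrarily from the support if $m(y)=0$.

The event that $\ell_j\le2U$ and $m(Y^j)<e^{-U}q_j(Y^j)$ has probability at most $e^{-U}$. On the rest of $\{\ell_j\le2U\}$, the density of $(X,X',Y^j)$ with respect to $P\times P\times dy$ is either zero or
$$\frac{p_j(y|x)\,p_j(y|x')}{m(y)}\le e^{3U}\sqrt{p_j(y|x)\,p_j(y|x')}.$$
The right side integrates over $y$ to $\exp(3U-s\|x-x'\|^2/8)$. When $\eta_j\|x-x'\|^2>1$, this is at most $e^{3U-N/16}=e^{-U}$. Fixing the randomness used to draw $X'$ gives $c_j$.
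\end{proof}

Say that $X$ is {\it near} at time $j$ if $\eta_j\|X-c_j\|^2\le1$. At time $j$ the forecaster makes a list ${\cal L}_j$ of guesses. For each $v\in\{1,\ldots,U\}$ with $P(B_{j,v})>0$, it takes the disc of radius $\eta_j^{-1/2}$ in $H_{j,v}$ around the projection of $c_j$, and lists an $(N\eta_j)^{-1/2}$-net of that disc. It also lists $c_j$. Thus $|{\cal L}_j|\le1+U(3\sqrt N)^d$, and so $4N|{\cal L}_j|\le e^\beta$.

Put $r_j=\eta_j\dist(X,{\cal L}_j)^2$. If $X$ is near, then by Pythagoras' theorem,
\begin{equation}\label{eq:list}
r_j\le1\qquad\mbox{and}\qquad r_j\le\eta_j\dist(X,H_{j,v})^2+1/N\quad\mbox{for each such }v .
\end{equation}

The forecaster keeps a distribution $\pi$ over guesses, initially the point mass at $c_0$. At time $j$ it replaces $\pi$ by $(1-\frac1N)\pi+\frac1N\,\mbox{Uniform}({\cal L}_j)$. It announces the density of $\pi*{\cal N}(0,I_D/\eta_j)$, and then updates $\pi$ by Bayes' rule. This is well defined, since ${\cal L}_j$ depends only on the history and on earlier forecasts.

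\begin{lemma}\label{lem:regret}
If steps $j,\ldots,j'-1$ lie in one epoch, then
$\E[e^{\ell_{j'}-\ell_j}\mid X,Y^j]\le e^{\beta+(j'-j)r_j}$.
\end{lemma}
\begin{proof}
Let $z\in{\cal L}_j$ be closest to $X$. Let $p_x$ be the likelihood of $Y_{j+1},\ldots,Y_{j'}$ under $x$, and $q$ the product of their forecasts. The weight of $z$ at time $j'$ is at least
$$\frac{(1-1/N)^N}{N|{\cal L}_j|}\cdot\frac{p_z}q\ \ge\ e^{-\beta}\frac{p_z}q .$$
It is also at most $1$. Hence $e^{\ell_{j'}-\ell_j}=p_X/q\le e^\beta p_X/p_z$. A Gaussian integral shows that $p_X/p_z$ has conditional mean $e^{(j'-j)r_j}$.
\end{proof}

\subsection{Charging the residuals}

The next lemma is the only place in this section where the covariance hypothesis is used.

\begin{lemma}\label{lem:charge}
For $v\in\{1,\ldots,U\}$ and $n\le MN$,
$$\sum_{j<n}\eta_j\,\E\big[\dist(X,H_{j,v})^2\,\one(v\le\ell_j<v+1)\big]\ \le\ 64e\,\epsilon\,\big(\P[\ell_n>v]+e^{-U/2}\big).$$
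\end{lemma}
\begin{proof}
Let $\omega_j=e^{v-\ell_j}\one(\ell_j\ge v)$. For any $f\ge0$,
$$\E[\omega_jf(X,Y^j)]=e^v\int q_j(y)\int_{B_{j,v}}f(x,y)\,P(dx)\,dy .$$
In particular, $H_{j,v}$ is almost surely defined when $\ell_j\ge v$. Applying the hypothesis to the inner integral, we find that for any point $z_j=z_j(Y^j)$,
\begin{equation}\label{eq:hyp}
\E[\omega_j\dist(X,H_{j,v})^2]\le\epsilon\,\E[\omega_j\|X-z_j\|^2].
\end{equation}

The squared Hellinger distance between densities $f$ and $f'$ is $1-\int\sqrt{ff'}$. Let $\psi_j(x)$ be this quantity for ${\cal N}(x,I_D/\eta_j)$ and the forecast at time $j$. Choose $z_j$ to minimize $\psi_j$ over the points of the support within $\eta_j^{-1/2}$ of $c_j$. If $X$ is near, the triangle inequality for Hellinger distance gives
$$1-\exp(-\eta_j\|X-z_j\|^2/8)\le4\psi_j(X).$$
Since also $\eta_j\|X-z_j\|^2\le4$, we get $\eta_j\|X-z_j\|^2\le64\psi_j(X)$.

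If $X$ is not near, we use $\eta_j\|X-z_j\|^2\le2^M$. The expectation of $\omega_j$ over this event is at most $3e^{-U}$, by Lemma~\ref{lem:anchor} and because $\omega_j\le e^{-U}$ when $\ell_j>2U$. Summed over $j$, this case contributes at most $3MN2^Me^{-U}\le e^{-U/2}$.

It remains to bound $\sum_j\E[\omega_j\psi_j(X)]$. Let $\Phi_j=\min(1,e^{(v-\ell_j)/2})$. Given $(X,Y^j)$, the variable $e^{-(\ell_{j+1}-\ell_j)/2}$ has mean $1-\psi_j(X)$. Treating the cases $\ell_j\ge v$ and $\ell_j<v$ separately, we obtain
$$\E[\Phi_{j+1}\mid X,Y^j]\le\Phi_j-\omega_j\psi_j(X).$$
Therefore $\sum_{j<n}\E[\omega_j\psi_j(X)]\le1-\E\Phi_n\le\P[\ell_n>v]$. Combine these estimates with (\ref{eq:hyp}), noting that $\omega_j\ge1/e$ when $v\le\ell_j<v+1$.
\end{proof}

\subsection{The tail of the regret}

\begin{lemma}\label{lem:tail}
Let $T_m(u)=\P[\max_{j\le mN}\ell_j\ge u]$. If $\epsilon_0$ is small enough, then $T_m(u)\le e^{3m-u/w}$ for all $0\le m\le M$ and all real $u\le U$.
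\end{lemma}
\begin{proof}
The bound is trivial if $m=0$, or if $m\ge1$ and $u\le3w$. So let $m\ge1$ and $u>3w$. By induction, we may assume it for $m-1$, and for $m$ at all levels up to $u-w$. Write $\tau=e^{3m-u/w}$, and note that $\tau\ge e^{-U/2}$.

Let $J$ and $J'$ be the first times at which the regret is at least $u-w$ and $u$, respectively. We must bound $\P[J'\le mN]$. From this event we discard four parts in turn.
\begin{enumerate}
\item {\it $J\le(m-1)N$.} This has probability $T_{m-1}(u-w)\le e^{-2}\tau$.

\item {\it At some time $j\le mN$ with $\ell_j\le2U$, the point $X$ is not near.} By Lemma~\ref{lem:anchor}, this has probability at most $2(MN+1)e^{-U}=o(1)\tau$.

\item {\it $\ell_J\ge u-w/2$.} For $j\le mN$, the inductive bound gives
$$\E[e^{\ell_j}\one(\ell_j<u-w)]\le\int_{-\infty}^{u-w}e^vT_m(v)\,dv\le2e^{u-w+1}\tau .$$
Step $J-1$ lies in epoch $m$, and $r_{J-1}\le1$ by (\ref{eq:list}). Apply Lemma~\ref{lem:regret} and Markov's inequality to each of the $N$ possible steps. The total probability is at most $2Ne^{\beta+2-w/2}\tau=o(1)\tau$.

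\item {\it The regret falls below $u-2w$ after time $J$, or $\ell_{j'}-\ell_j>2\beta+(j'-j)r_j$ for some $J\le j<j'\le mN$.} Use the maximal inequality for the martingale $e^{-\ell_j}$, and Lemma~\ref{lem:regret}. The probability is at most $T_m(u-w)(e^{-w}+N^2e^{-\beta})=o(1)\tau$.
\end{enumerate}

On what remains, $J<J'$. Cut $\{J,\ldots,J'-1\}$ into consecutive blocks of lengths $1,2,4,\ldots,2^s$ and a remainder shorter than $2^{s+1}$. Let $j_i$ minimize $r_j$ over the block of length $2^i$, so that $j_0=J$, and put $j_{s+1}=J'$. Then $j_{i+1}-j_i\le3\cdot2^i$. Adding the bounds on $\ell_{j_{i+1}}-\ell_{j_i}$ gives
$$\frac w2<\ell_{J'}-\ell_J\le2\beta\log_2(2N)+3\sum_{J\le j<J'}r_j=\frac w8+3\sum_{J\le j<J'}r_j .$$
By (\ref{eq:list}), therefore,
$$\sum_{J\le j<J'}\eta_j\dist(X,H_{j,\lfloor\ell_j\rfloor})^2\ \ge\ \frac w8-1\ \ge\ \frac w{16}.$$
The levels $\lfloor\ell_j\rfloor$ in this sum lie in $(u-2w-1,u)$. There are at most $3w$ such integers $v$, and each has $\P[\ell_{mN}>v]\le T_m(u-2w-1)\le e^3\tau$. By Lemma~\ref{lem:charge} and Markov's inequality, the remaining event has probability at most
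$$\frac{16}w\cdot3w\cdot64e\,\epsilon\,(e^3+1)\tau ,$$
which is at most $\tau/2$ for small $\epsilon_0$. In all, $T_m(u)\le(e^{-2}+o(1)+1/2)\tau\le\tau$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:cover}.}
Take $M=\lceil2\log_2(2/\rho)\rceil$, so that $U=O(b\log^2b)$. By Lemmas~\ref{lem:tail} and~\ref{lem:anchor}, the event
$$\ell_{MN}<U\quad\mbox{and}\quad\|X-c_{MN}\|\le2^{-M/2}$$
fails with probability at most $e^{-M}+2e^{-U}\le2^{-M}$. Let $G$ be the set of $x$ for which it has conditional probability at least $1/2$ given $X=x$. Then $P(G)\ge1-2^{1-M}\ge1-\rho^2$.

Now draw the history from the density $q_{MN}$ instead. For every $x\in G$, the point $c_{MN}$ falls within $2^{-M/2}$ of $x$ with probability at least $e^{-U}/2$. These events are disjoint for points more than $\rho\ge2^{1-M/2}$ apart. So a maximal subset of $G$ with pairwise distances greater than $\rho$ has at most $2e^U$ points. The balls of radius $\rho$ around these points cover $G$.\hfill$\Box$

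\section{An RP tree attains these bounds}

\subsection{Splitting by projection}

\begin{lemma}\label{lem:split}
Suppose a cell $C$ of variance $\sigma^2$ is split by projection. Almost surely, each side has $P_C$-mass at most $1/2+2\gamma$. Any fixed $x,z\in\R^D$ are separated with probability at most
$$\frac\gamma2+\frac{\|x-z\|}{2\gamma\theta\sigma}.$$
\end{lemma}
\begin{proof}
For almost every $g$, the pairs of distinct points with equal projections have $P_C\times P_C$-measure zero. So any mass tied at the threshold sits on a single point, and is less than $\gamma^2$. This proves the first claim.

Given $g$, the chance of separation is at most $1/(2\gamma)$ times the mass of the points $x'$ that project between $x$ and $z$. The points within $\theta\sigma$ of $x$ have mass less than $\gamma^2$. Any other $x'$ projects between them with probability at most $\|x-z\|/\|x-x'\|$. Indeed, if this ratio is below $1$, the probability is $1/\pi$ times the angle $xx'z$, and that angle is at most the arcsine of the ratio.
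\end{proof}

\subsection{Average depth}

\noindent{\it Proof of Theorem~\ref{thm:tree}(a).}
Take any pair $(X,\widehat X)$, independent of the tree, with $\E\|X-\widehat X\|^2\le\delta$. Let $e(C)=\E[\|X-\widehat X\|^2\mid X\in C]$. Call a cell {\it active} if
$$\var(P_C)>\frac{e(C)+\delta}{(\gamma^2\theta)^2},$$
and stop each path at its first inactive cell. We show below that almost every path stops. Summing over the leaves, the error is then at most $2\delta/(\gamma^2\theta)^2$.

By Lemma~\ref{lem:split}, a projection split of an active cell $C$ separates $X$ from $\widehat X$ with probability at most $\gamma$, given $X\in C$. Let $h_2$ be the binary entropy. By the inequalities of Fano and Jensen, the branch taken by $X$ carries on average at least
$$h_2(1/2-2\gamma)-h_2(\gamma)=1-O(\gamma\log\tfrac1\gamma)$$
bits about $\widehat X$, given the tree and the earlier branches. The whole path carries at most $I(X;\widehat X)$ bits. By the chain rule, the expected number of projection splits is at most $(1+O(\gamma\log\frac1\gamma))I(X;\widehat X)$.

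To count distance splits, follow the potential $\ln(\sigma^2+\delta)$ along the path, where $\sigma^2$ is the variance of the current cell. No split increases its expectation. At a distance split, the inner part has relative mass $p\ge\gamma^2$ and variance at most $\theta^2\sigma^2$. The outer part has variance at most $\sigma^2/(1-p)$. In an active cell $\delta\le\theta^2\sigma^2$, so the expected change is at most
$$p\ln(2\theta^2)+(1-p)\ln\frac1{1-p}\ \le\ p\ln(2e\theta^2)\ \le\ -\frac1\gamma .$$
The potential starts at $\ln(V+\delta)$ and never falls below $\ln\delta$. Hence the expected number of distance splits is at most $\gamma\ln(1+V/\delta)$. This is strictly less than $\gamma\log_2(1+V/\delta)$, so it suffices to take $I(X;\widehat X)$ close enough to $R(\delta)$.\hfill$\Box$

\subsection{Fixed depth}

\noindent{\it Proof of Theorem~\ref{thm:tree}(b).}
Scale so that $\Delta=1$, and now call a cell active if its variance exceeds $\delta$. Let $F$ be the event that $X$ is covered by one of the $K$ balls and all its cells down to depth $n$ are active. Splitting never increases error, so the expected error at depth $n$ is at most $2\delta+\P[F]$.

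No split increases the expected standard deviation $\sigma$ of the current cell. A distance split multiplies it by at most $p\theta+\sqrt{1-p}\le1-\gamma^2/4$. By Markov's inequality for the resulting supermartingale, the probability that $F$ occurs with more than $n/20$ distance splits is at most $\delta^{-1/2}e^{-\gamma^2n/80}$.

Let $z$ be the center of the first ball covering $X$. Given $X$ and the past, each projection split of an active cell separates $X$ from $z$ with probability at most $\gamma\le1/100$. The probability that $F$ occurs with more than $n/20$ such separations is at most $(e/5)^{n/20}$.

In the remaining case, the path of $X$ is determined by $z$ and a set of at most $n/10$ positions at which $X$ and $z$ take different sides. In any given tree there are at most $K2^{h_2(1/10)n}\le K2^{0.47n}$ such paths. Each includes at least $0.95n$ projection splits, and so ends in a cell of mass at most $0.52^{0.95n}\le2^{-0.89n}$. Altogether,
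$$\P[F]\le\delta^{-1/2}e^{-\gamma^2n/80}+(e/5)^{n/20}+K2^{-0.4n},$$
which is at most $\delta$ when $n\ge C_\gamma\log(K/\delta)$.\hfill$\Box$

\section{Appendix I: Proof of Theorem~\ref{thm:small}}

Suppose the hypothesis holds for radii up to $r_1$. Fix a Borel set $G$ with $P(G)>0$. We first show that $P_G$ inherits the hypothesis in the limit of small scales.

Let $B$ be a ball of radius $r$, and let $q=P_B(G^c)<1$. If $r\le r_1$, then
$$(1-q)\res(P_{B\cap G})\le\res(P_B)\le\epsilon\var(P_B)\le\epsilon\big((1-q)\var(P_{B\cap G})+4qr^2\big).$$
When $q>1/2$ or $r>r_1$, we use instead $\res(P_{B\cap G})\le r^2$. In every case,
\begin{equation}\label{eq:inherit}
\res(P_{B\cap G})-\epsilon\var(P_{B\cap G})\le r^2\big(8q+\one(r>r_1)\big).
\end{equation}

Now let $B$ be the random ball of Lemma~\ref{lem:ball}, with $X\sim P$. The variable $tr^2=2S$ is chi-squared with $D+2$ degrees of freedom, and is independent of $X$. Also,
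$$\E[q\one_G(X)]=\E[q(1-q)]\le\E(\one_G(X)-f(Y))^2$$
for every bounded continuous $f$. Let $t\to\infty$, and then let $f$ approach $\one_G$ in $L^2(P)$. This shows that $\E[q\mid X\in G]\to0$. By (\ref{eq:inherit}) and the Cauchy--Schwarz inequality, the source $P_G$ satisfies $t\,\xi(t)\to0$.

For this source, Lemma~\ref{lem:rec} and (\ref{eq:fixed}) give $a(Lt)/d\le\max(a(t)/d,A)-1/2$ for all large $t$. Hence $a(L^j)\le dA$ for all large $j$. It follows that
\begin{equation}\label{eq:asym}
I(t)\le\frac{\kappa d}2\ln t+O(1)\qquad\mbox{and}\qquad\mmse(t)=O(1/t).
\end{equation}
Taking $G=\R^D$ proves the bound on $R(\delta)$.

Next fix $\alpha>\kappa d$ and $r_2>0$, and let $G=\{x:P(B(x,r))\le r^\alpha\mbox{ for all }r\le r_2\}$. Suppose $P(G)>0$. Then every ball of radius $r$ has $P_G$-mass $O(r^\alpha)$. So an observation of $P_G$ has density $O(t^{(D-\alpha)/2})$, and
$$I(t)=h(Y)-\frac D2\ln\frac{2\pi e}t\ \ge\ \frac\alpha2\ln t-O(1).$$
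This contradicts (\ref{eq:asym}). Therefore $\liminf_{r\to0}\ln P(B(x,r))/\ln r\le\kappa d$ for $P$-almost every $x$. The set of points satisfying this inequality has Hausdorff dimension at most $\kappa d$ \cite[Proposition 2.3]{F97}.\hfill$\Box$

\section{Appendix II: A distribution that misleads local PCA}

We prove Theorem~\ref{thm:counter}. The construction hides a rare high-dimensional part behind a heavy one-dimensional part. Each rare cluster is closer to the heavy part than to any other rare cluster.

\subsection{The construction}

Fix a unit vector $u$. A standard packing argument gives $M\ge e^{c'D}$ unit vectors $v_1,\ldots,v_M$, orthogonal to $u$, with $v_i\cdot v_j\le0.1$ for $i\ne j$. Here $c'>0$ is absolute. Set $\rho=10^{-5}$ and $p=\epsilon\rho^2/2$. Let $P$ be the law of
$$X=\sum_{n\ge0}\rho^nA_n ,$$
where the digits $A_n$ are independent. A digit takes each of the three {\it axial} values $-100u$, $u/2$, $100u$ with probability $(1-p)/3$, and each value $v_i$ with probability $p/M$.

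Fixing the first $n$ digits gives a {\it cluster} of level $n$, which carries a scaled copy of $P$. Each cluster of level one lies within $0.002$ of its digit, so these clusters are disjoint. For a self-similar measure with disjoint pieces, $R(\delta)\sim\frac s2\log_2(1/\delta)$, where $s$ is the entropy of a digit divided by $\ln(1/\rho)$ \cite{KD94}. Here $s\ge p\ln M/\ln(1/\rho)=\Omega(\epsilon D)$, which proves (b).

\subsection{The covariance of a centered ball}

Call a set $S$ {\it flat} if at most an $\epsilon$ fraction of the variance of $P_S$ is orthogonal to $u$.

\begin{lemma}\label{lem:flat}
If $S$ lies in a cluster and contains one of that cluster's axial children, then $S$ is flat.
\end{lemma}
\begin{proof}
By scaling, we may assume the cluster is the whole support. Let $X_\perp$ be the component of $X$ orthogonal to $u$. The orthogonal variance of $P_S$, multiplied by $P(S)$, is at most $\E\|X_\perp\|^2\le p/(1-\rho)^2\le2p$. On the other hand, the axial child ensures that $P(S)\var(P_S)\ge\frac{1-p}3\rho^2\var(P)\ge\rho^2$. The ratio is at most $2p/\rho^2=\epsilon$.
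\end{proof}

Let $B$ be a ball centered at a point $x$ of the support. Rescale to the smallest cluster that contains the support of $P_B$. Then $B$ meets two clusters of level one. Its radius therefore exceeds $1$, and it contains the whole level-one cluster of $x$. If $B$ contains an axial cluster of level one, Lemma~\ref{lem:flat} finishes the proof.

Otherwise $x$ lies in the cluster $S_1$ of some $v_i$. The digit $u/2$ is at distance less than $1.12$ from $v_i$, while every other digit is at distance more than $1.34$. So the support of $P$ meets $B$ only in $S_1$ and a part $S_2$ of the cluster of $u/2$. The set $S_1$ is flat, and we may assume $P(S_2)>0$.

Consider the smallest cluster containing $S_2$. At least two of its children meet $S_2$, so there is a point $y\in S_2$ outside its child with digit $-100u$. Let $y'$ be any point of that child. Then
$$\|y-x\|^2-\|y'-x\|^2=2\,(y-y')\cdot\Big(\frac{y+y'}2-x\Big).$$
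Up to a positive scale factor, the first vector has $u$-component greater than $99$ and orthogonal part of norm less than $1.01$. The second is within $0.004$ of $u/2-v_i$. Their inner product is therefore positive, and $y'\in B$. Thus $S_2$ contains an axial child, and is flat.

Finally, the covariance of $P_B$ is a convex combination of the covariances of $P_{S_1}$ and $P_{S_2}$, plus a rank-one term along the difference of their means. That direction and $u$ together carry at least $1-\epsilon$ of the variance. This proves (a).\hfill$\Box$

\end{document}
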